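# Matched Eligibility Traces and Exact Gradients in Actor Critic Algorithms with a Fixed Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for actor-critic algorithms with a fixed linear critic usually contain an error term that vanishes only if the critic can represent the value function. We ask when a fixed basis gives the actor the exact gradient of the average reward, for every reward, without representing the value function. The answer depends on the relation between the eligibility traces of the two components. Call the traces *matched* if the actor's trace is the normalized tail sum of the critic's. For geometric traces this means that the decay parameters are equal. With matched traces, a basis is exact precisely when the stationary distributions form an exponential family with the basis as sufficient statistic. No other pair of traces has this property. On a Boltzmann machine with $N$ units, matched traces need $N(N+1)/2$ features, whereas every unmatched pair needs $(1-o(1))2^N$. If geometric traces last different numbers of sweeps, no basis of polynomial size even makes the bias tend to zero. With matched geometric traces and an exact basis, the online single time scale algorithm drives the true gradient to zero almost surely. A limitation of the lower bounds is that the basis is chosen before the reward.

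## 1. Introduction

In an actor-critic (AC) algorithm, a critic estimates state values and an actor uses the estimates to improve a parametrized policy. In large problems the critic is confined to the span of a few features, and its error generally biases the actor. The classical remedy is to use compatible features (Sutton et al., 2000; Konda and Tsitsiklis, 2003), which are recomputed from the actor's parameters as learning proceeds.

Di Castro and Meir (2009) considered such sharing of parameters biologically implausible. In their algorithm the basis is fixed, and both components are driven by one temporal difference (TD) signal on one time scale. The critic has an eligibility trace with parameter $\lambda$, and the actor has none. Their bound on the gradient contains a multiple of the value approximation error $\epsilon_{\rm app}$.

We ask which fixed bases eliminate the bias although $\epsilon_{\rm app}>0$, and how the answer depends on the traces. Error bounds for TD($\lambda$) improve as $\lambda$ grows (Tsitsiklis and Van Roy, 1999), so one might expect a longer critic trace to help. It can instead be very costly. On a Boltzmann machine, the algorithm of Di Castro and Meir is exact with $N(N+1)/2$ features when $\lambda=0$, and needs at least $2^N-2$ features for every $\lambda>0$. Giving the actor the same trace restores the smaller number.

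Section 2 reviews related work, and Section 3 fixes the setting. Section 4 states the matching rule, the lower bounds and the convergence theorem. Sections 5–7 contain a comparison, examples and a discussion. The longer proofs are in the appendices.

## 2. Previous Work

### 2.1 Direct policy gradient algorithms

The gradient of the average reward can be written in terms of the score $\nabla\log\pi$ of the stationary distribution $\pi$. Morimura et al. (2010) estimate this score by a backward TD method. Comte et al. (2025) treat problems in which $\pi$ is an exponential family, including queueing networks and Ising models. They use the known dependence of the family on the policy to construct a gradient estimator that has no critic.

### 2.2 Actor critic algorithms

Finite time bounds on a single time scale are due to Chen et al. (2021), Olshevsky and Gharesifard (2023), and Chen and Zhao (2023). They either assume an accurate critic or retain an approximation term. Wang et al. (2024) remove this term by using policy-dependent compatible features. Russo (2020) exhibits a fixed compatible basis for state aggregation, with an action-value critic fitted by least squares.

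Traces in the actor were analyzed by Kimura and Kobayashi (1998) and underlie generalized advantage estimation (Schulman et al., 2016). For an actor without a trace, Wen et al. (2021) express the bias as the pairing of $\nabla\pi$ with the Bellman residual. Part 1 of our Theorem 2 extends their identity to arbitrary traces. The product bound in part 2 uses the duality argument of Galerkin error analysis (Becker and Rannacher, 2001), and related products occur in doubly robust gradient estimation (Kallus and Uehara, 2020). To our knowledge, the matching rule and the lower bounds are new.

## 3. The Problem Setup

### 3.1 The environment and the actor

The state set $\mathcal X$ and the action set are finite. The policy $\mu(u|x,\theta)$ is positive and twice continuously differentiable in $\theta\in\mathbb R^K$. It induces the transition matrix $P=P(\theta)$ with entries $\sum_u\mu(u|x,\theta)P(y|x,u)$. We write $\psi=\nabla_\theta\log\mu$.

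**Assumption 1.** Every $P(\theta)$ is irreducible and aperiodic.

Let $\pi$ be the stationary distribution and $\Pi=\operatorname{diag}\pi$. For functions on $\mathcal X$, inner products, norms, distances and the adjoint $P^*$ refer to $L^2(\pi)$. The Euclidean norm is $|\cdot|$, and a prime on a vector or matrix denotes transposition.

### 3.2 Performance measures

For a reward $r:\mathcal X\to\mathbb R$, the average reward is $\eta=\pi'r$. The differential value function $h$ solves $(I-P)h=r-\eta\mathbf 1$ with $\pi'h=0$. The *stationary score* in the direction $v\in\mathbb R^K$ is $s_v=v'\nabla_\theta\log\pi$.

### 3.3 The critic and the traces

The critic has features $\phi(x)\in\mathbb R^L$, which form the rows of a matrix $\Phi$.

**Assumption 2.** The columns of $\Phi$, together with $\mathbf 1$, are linearly independent.

Denote their span by $V$, and put $\epsilon_{\rm app}(\theta)=\operatorname{dist}(h,V)$.

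A *trace* is a sequence $1=a_0\ge a_1\ge\dots\ge0$ that decays at least geometrically. The actor has a trace $a$ and the critic has a trace $c$. Their update directions are $\tilde d_nz_n$ and $\tilde d_ne_n$, where
$$
\tilde d_n=r(x_n)-\tilde\eta+\big(\phi(x_{n+1})-\phi(x_n)\big)'w,
$$
$$
z_n=\sum_{k\ge0}a_k\psi(x_{n-k},u_{n-k},\theta),\qquad e_n=\sum_{k\ge0}c_k\phi(x_{n-k}).
$$
The traces are *geometric* if $a_k=\lambda_a^k$ and $c_k=\lambda_c^k$ with $\lambda_a,\lambda_c\in[0,1)$. Di Castro and Meir use $\lambda_a=0$. Define
$$
c(\zeta)=\sum_{k\ge0}c_k\zeta^k,\qquad \alpha(\zeta)=\sum_{k\ge0}(a_k-a_{k+1})\zeta^k .
$$

Freeze $\theta$ and $w$, set $\tilde\eta=\eta(\theta)$, and let the chain be stationary. The conditional mean of $\tilde d_n$ given $x_n$ is the Bellman residual
$$
d_w=r-\eta\mathbf 1-(I-P)\Phi w .
$$
The critic's mean direction is therefore $\Phi'\Pi c(P)d_w$. We denote the actor's mean direction by $G(\theta,w)=\mathrm E[\tilde d_nz_n]$.

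**Lemma 1.** *The matrix $c(P)$ is invertible, and $B=c(P)(I-P)$ satisfies $\|Bf\|^2\le2\langle f,Bf\rangle$ for all $f$. The matrix $M=\Phi'\Pi B\Phi$ has a positive definite symmetric part. Hence the critic's mean direction has a unique zero $w^*(\theta)$, which is linear in $r$.*

The proof is in Appendix A. The *bias* is
$$
\beta(\theta)=G(\theta,w^*(\theta))-\nabla\eta(\theta).
$$
We call the basis *exact at* $\theta$ if $\beta(\theta)=0$ for every reward. The bias is linear in $r$, so a basis that is not exact is biased for almost every reward.

## 4. Exact Gradients from a Fixed Basis

### 4.1 The matching rule

We first identify the functions that the critic must be able to represent. The proof is in Appendix A.

**Theorem 2.** *Fix $\theta$ and put $t_v=c(P^*)^{-1}\alpha(P^*)s_v$.*

1. *For all $v$ and $w$, we have $v'G(\theta,w)=v'\nabla\eta-\langle s_v,\alpha(P)d_w\rangle$.*
2. *For all $v$, we have $|v'\beta(\theta)|\le2\operatorname{dist}(t_v,V)\,\epsilon_{\rm app}(\theta)$.*
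3. *The basis is exact at $\theta$ if and only if $t_v\in V$ for all $v$.*

The transition matrix cancels from the definition of $t_v$ when $\alpha$ is proportional to $c$. We call the traces **matched** in this case. Since $\alpha(1)=1$, matching means
$$
a_k=\frac{\sum_{j\ge k}c_j}{\sum_{j\ge0}c_j}\qquad(k\ge0). \tag{1}
$$
Each critic trace has exactly one matching actor trace. For instance, a box of length $m$ in the critic is matched by the ramp $a_k=(1-k/m)_+$ in the actor. A trace matches itself if and only if $c_k-c_{k+1}$ is proportional to $c_k$, that is, if and only if it is geometric.

**Corollary 3.** *With matched traces, the basis is exact at every $\theta$ if and only if*
$$
\pi(x|\theta)\propto\pi(x|0)\exp\big(\vartheta(\theta)'\phi(x)\big) \tag{2}
$$
*for some map $\vartheta:\mathbb R^K\to\mathbb R^L$.*

*Proof.* Here $t_v=s_v/c(1)$. All derivatives of $\theta\mapsto\log\pi(\cdot|\theta)$ lie in $V$ if and only if all its increments do. ∎

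The agent needs to know neither $\vartheta$ nor $\pi(\cdot|0)$, and the chain need not be reversible. Under (1) and (2), part 1 of Theorem 2 becomes
$$
G(\theta,w)=\nabla\eta-\frac1{c(1)}\Big(\frac{\partial\vartheta}{\partial\theta}\Big)'\,\Phi'\Pi c(P)d_w .
$$
Thus the actor's error is a linear image of the critic's own mean update. It disappears when the critic comes to rest, however poor the value estimate is.

### 4.2 The cost of unmatched traces

Consider a Boltzmann machine (Ackley et al., 1985) on a graph with $N\ge3$ vertices and edge set $\mathcal E$. The state is $x\in\{-1,1\}^N$. The parameter $\theta$ consists of fields $b_i$ and symmetric couplings $J_{ij}$, $ij\in\mathcal E$. An action selects a unit $i$ uniformly at random and gives it a new sign with mean
$$
\bar x_i=\tanh\Big(b_i+\sum_{j:\,ij\in\mathcal E}J_{ij}x_j\Big).
$$
The stationary distribution is $\pi(x)\propto\exp\big(\sum_ib_ix_i+\sum_{ij\in\mathcal E}J_{ij}x_ix_j\big)$. A lookup table corresponds to $L=2^N-1$.

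**Theorem 4.** *With matched traces, the $N+|\mathcal E|$ features $x_i$ and $x_ix_j$, $ij\in\mathcal E$, are exact at every $\theta$, and no smaller basis is exact at any $\theta$.*

*Suppose instead that the traces are unmatched, and that a basis is exact on a set of parameters of positive Lebesgue measure.*

1. *On the complete graph,*
$$
L\ge2^N-2-q\binom N{\lfloor N/2\rfloor}=(1-o(1))\,2^N,
$$
*where $q<\infty$ is the number of critical points of $\alpha/c$ in $[0,1]$. For geometric traces, $q=0$.*
2. *If the traces are geometric with $\lambda_a>0$, and the graph has a spanning tree with $\ell$ leaves, then $L\ge2^\ell-1$.*

Every connected graph of minimum degree at least three has a spanning tree with at least $N/4+2$ leaves (Kleitman and West, 1991). On a connected cubic graph, part 2 therefore separates $5N/2$ features from more than $2^{N/4}$. Part 1 gives the converse of the matching rule: *a pair of traces makes the sufficient statistic exact in every problem of the form (2) if and only if it satisfies (1).*

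The small exact basis cannot be explained by an accurate value estimate, even for a very simple reward.

**Proposition 5.** *On the complete graph with $r(x)=x_1$, if $\epsilon_{\rm app}(\theta)=0$ on a set of positive measure, then $L\ge2^{N-1}$.*

The lower bound also has a quantitative form. A sweep of the network takes $N$ steps, so a geometric trace with a mean delay of $\tau$ sweeps has parameter $\lambda=N\tau/(1+N\tau)$.

**Theorem 6.** *Fix an integer $p\ge1$ and distinct mean delays $\tau_a,\tau_c\ge0$. There is $\kappa>0$ such that the following holds on the complete graph for all large $N$. For every basis with $L\le N^p$, there are a parameter with $\|\theta\|_1\le1$ and a reward with $\max|r|\le1$, depending on at most $p+4$ units, for which the $b_1$ component of the bias has absolute value at least $\kappa$.*

The true derivative satisfies $|\partial\eta/\partial b_1|=|\operatorname{Cov}_\pi(x_1,r)|\le1$. The bias is thus a fixed fraction of the largest possible derivative, uniformly in $N$.

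These three results are proved in Appendix B. The main step is to switch on only the couplings of a tree and to differentiate $t_v$ once in each of them. What remains is the parity of the leaves, multiplied by divided differences of $\alpha/c$. Matching makes all these divided differences vanish. Otherwise the parities are forced into $V$.

### 4.3 Convergence of the online algorithm

Geometric traces give the following recursion.

> **Algorithm 1.** Start from $\theta_0=0$, $w_0=0$, $\tilde\eta_0=0$, $z_{-1}=0$, $e_{-1}=0$. At step $n$, draw $u_n\sim\mu(\cdot|x_n,\theta_n)$, observe $x_{n+1}$, and compute $\tilde d_n$ from $w_n$ and $\tilde\eta_n$.
>
> **Critic:**
> $$e_n=\lambda_ce_{n-1}+\phi(x_n),\qquad w_{n+1}=\Psi\big[w_n+\gamma_n\Gamma_w\tilde d_ne_n\big],$$
> $$\tilde\eta_{n+1}=\tilde\eta_n+\gamma_n\Gamma_\eta\big(r(x_n)-\tilde\eta_n\big).$$
>
> **Actor:**
> $$z_n=\lambda_az_{n-1}+\psi(x_n,u_n,\theta_n),\qquad \theta_{n+1}=\theta_n+\gamma_n\tilde d_nz_n .$$

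Here $\Psi$ is the projection onto a box $[-B_w,B_w]^L$. We add the uniformity conditions of Di Castro and Meir.

**Assumption 3.** The function $\psi$ and the first two derivatives of $\mu$ are bounded. Every matrix in the closure of $\{P(\theta)\}$ is irreducible and aperiodic. The box contains $w^*(\theta)$ for every $\theta$.

By compactness, the last condition holds once $B_w$ is large. A Boltzmann machine satisfies the assumption if each weight is parametrized as $R\tanh\theta_k$, and this preserves (2).

**Theorem 7.** *Under Assumptions 1–3 there is $\Gamma_0\ge1$ with the following property. Let $\Gamma_w,\Gamma_\eta\ge\Gamma_0$, let $\gamma_n>0$ be nonincreasing with $\gamma_0\Gamma_\eta\le1$, and put $\bar\beta=\sup_\theta|\beta(\theta)|$. Then*
$$
\sum_{n<T}\gamma_n\,\mathrm E|\nabla\eta(\theta_n)|^2\le C\Big(1+\sum_{n<T}\gamma_n^2\Big)+8\bar\beta^2\sum_{n<T}\gamma_n, \tag{3}
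$$
*where $C$ depends neither on $T$ nor on $(\gamma_n)$.*

*If $\lambda_a=\lambda_c$ and (2) holds, then $\bar\beta=0$. If in addition $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, then almost surely $\nabla\eta(\theta_n)\to0$ and $\eta(\theta_n)$ converges.*

The proof is in Appendix C.

## 5. A Comparison to Other Results

**The approximation term.** For their limiting differential equation, Di Castro and Meir bound $\liminf|\nabla\eta|$ by a sum of terms proportional to $1/\Gamma_w$, $1/\Gamma_\eta$ and $\epsilon_{\rm app}$. For $\lambda_a=\lambda_c=0$, Chen and Zhao (2023) bound the average squared gradient by $O(T^{-1/2}\log^2T)$ plus a multiple of the critic's approximation error. Their result also covers infinite state spaces.

With the constant step $\gamma_n=1/(\Gamma_\eta\sqrt T)$, inequality (3) gives $O(T^{-1/2})+8\bar\beta^2$. For matched traces, Theorem 2 gives
$$
\bar\beta\le2(1-\lambda_c)\sup_\theta\Big[\epsilon_{\rm app}(\theta)\max_{|v|=1}\operatorname{dist}(s_v,V)\Big].
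$$
The dependence on $T$ is the familiar one, and the gain lies in the residual term. On a fully connected Boltzmann machine it vanishes with $N(N+1)/2$ features. By Proposition 5, the earlier residual terms vanish only with exponentially many.

**The information used by the critic.** Unlike the critics of Konda and Tsitsiklis (2003) and Wang et al. (2024), ours uses neither $\theta$ nor $\psi$. Unlike the estimator of Comte et al. (2025), Algorithm 1 does not use the derivative of $\vartheta$, and it keeps a guarantee when (2) fails.

## 6. Examples

**A closed queueing network.** A fixed population moves among $m$ stations. The actor selects a pair $i\ne j$ with probability $\mu_{ij}(\theta)$, independently of the state. A customer then moves from $i$ to $j$ with an unknown probability $p_{ij}g_i(x_i)<1$. Here $x_i$ is the queue length, $p_{ij}>0$, $g_i(0)=0$, and $g_i(k)>0$ for $k\ge1$. By Kelly (1979, Theorem 2.3),
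$$
\pi(x|\theta)\propto\prod_i\frac{\rho_i^{x_i}}{g_i(1)\cdots g_i(x_i)},\qquad\text{where}\quad \rho_i\sum_j\mu_{ij}p_{ij}=\sum_j\rho_j\mu_{ji}p_{ji}.
$$
With matched traces, the features $x_1,\dots,x_{m-1}$ are therefore exact for every population size and every reward.

**A reversed gradient.** There are three states. In state $0$ the actor stays with probability $p(\theta)\in(0,1)$, where $dp/d\theta>0$, and otherwise follows the path $0\to1\to2\to0$. The only feature is the indicator of state $0$. Since $\pi\propto(1,1-p,1-p)$, condition (2) holds.

Fix $\lambda\in(0,1)$ and let $r=(\lambda/3,-1,1)$. Then $\eta=\lambda\pi(0)/3$ has a positive derivative in $\theta$, which matched traces reproduce exactly.

Now take $\lambda_a=0$ and $\lambda_c=\lambda$. Then $G=\pi(0)\,w^*\,dp/d\theta$, and $w^*$ has the sign of $D(0)$, where $D=(I-\lambda P)^{-1}(r-\eta\mathbf 1)$. Eliminating $D(1)$ and $D(2)$ gives
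$$
D(0)=\frac{(1-p)(1-\lambda)\big[(2+\lambda)\eta-\lambda\big]}{1-\lambda p-\lambda^3(1-p)}<0 .
$$
At every $\theta$, the actor's mean direction points toward the worst policy.

## 7. Discussion and Future Work

With a restricted critic, the two traces should not be regarded as independent tuning parameters. When they are matched, it suffices for the basis to describe how the policy changes the stationary distribution. When they are not, the basis must also describe the transient dynamics, which can be exponentially more expensive. For neural models, an exponentially decaying trace is distinguished as the only one that matches itself.

Three questions remain. First, our lower bounds do not exclude a small basis tailored to one known reward. Second, Theorem 7 establishes stationarity rather than optimality, and only for geometric traces and large gains. Third, all matched pairs are unbiased under (2), so the choice among them should be governed by variance, which we have not analyzed.

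## Appendix A. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We have
$$
(1-\zeta)c(\zeta)=1-\sum_{k\ge1}(c_{k-1}-c_k)\zeta^k,
$$
and the coefficients $c_{k-1}-c_k$ form a probability distribution. Hence $c$ has no zero in the open unit disc. Also $c(1)\ge1$. Every eigenvalue of $P$ is $1$ or lies in the open disc, so $c(P)$ is invertible.

The same identity shows that $I-B$ is a convex combination of powers of $P$. Thus $\|f-Bf\|\le\|f\|$, and squaring gives the stated inequality. If $\langle f,Bf\rangle=0$, then $Bf=0$, so $(I-P)f=0$ and $f$ is constant. By Assumption 2, $w'Mw>0$ for $w\ne0$. Finally, the critic's mean direction is $\Phi'\Pi c(P)(r-\eta\mathbf 1)-Mw$. ∎

**Proof of Theorem 2.** Let $\partial_v$ denote the derivative in the direction $v$, and put $\nu'=\pi'\partial_vP$. Differentiating $\pi'P=\pi'$ gives $\nu'=(\partial_v\pi)'(I-P)$. Therefore
$$
\nu'f=\langle s_v,(I-P)f\rangle\quad\text{for all }f,\qquad \partial_v\eta=\nu'h .
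$$
Write $\psi_0=\psi(x_0,u_0,\theta)$ and $\Delta=h-\Phi w$, so that $d_w=(I-P)\Delta$. We have $\mathrm E[\psi_0|x_0]=0$ and $\mathrm E[v'\psi_0f(x_1)]=\nu'f$. Hence
$$
\mathrm E[v'\psi_0\tilde d_0]=\nu'\Phi w,\qquad \mathrm E[v'\psi_0\tilde d_k]=\nu'P^{k-1}(I-P)\Delta\quad(k\ge1).
$$
Summation by parts gives $\sum_{k\ge1}a_kP^{k-1}(I-P)=I-\alpha(P)$. By stationarity,
$$
v'G(\theta,w)=\nu'\Phi w+\nu'(I-\alpha(P))\Delta=\partial_v\eta-\langle s_v,\alpha(P)d_w\rangle,
$$
which is part 1.

Now take $w=w^*$. Part 1 reads
$$
v'\beta=-\langle t_v,c(P)d_{w^*}\rangle=-\langle t_v,B\Delta\rangle. \tag{4}
$$
The function $B\Delta$ is orthogonal to the features by the definition of $w^*$, and to $\mathbf 1$ because $\pi'B=0$. So for every $f\in V$, Lemma 1 gives
$$
\|B\Delta\|^2\le2\langle\Delta,B\Delta\rangle=2\langle h-f,B\Delta\rangle .
$$
It follows that $\|B\Delta\|\le2\epsilon_{\rm app}(\theta)$. In (4) we may replace $t_v$ by its component $t_v^\perp$ orthogonal to $V$. This proves part 2 and the sufficiency in part 3.

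For necessity, take $r=c(P)^{-1}t_v^\perp$. Then $\eta=0$ and $\Phi'\Pi c(P)r=0$, so $w^*=0$. By (4), $v'\beta=-\|t_v^\perp\|^2$. ∎

## Appendix B. Proofs of Results from Section 4.2

For the Boltzmann machine, $P=N^{-1}\sum_jE_j$, where $E_j$ is conditional expectation under $\pi$ given all units other than $j$. Each $E_j$ is an orthogonal projection. So $P$ is self-adjoint and its spectrum lies in $[0,1]$.

Since $c\ge1$ on $[0,1]$, the function $g=\alpha/c$ is holomorphic near $[0,1]$. For a fixed contour around this interval,
$$
g(P)=\frac1{2\pi\mathrm i}\oint g(\zeta)(\zeta-P)^{-1}d\zeta . \tag{5}
$$
In particular, $g(P(\theta))$ is real analytic in $\theta$. For the direction of $b_i$, the function $t_v$ equals $g(P)x_i$ up to an additive constant.

We write $x_S=\prod_{j\in S}x_j$ and $\zeta_k=1-k/N$. Divided differences, possibly with repeated nodes, are denoted by $g[\cdot,\dots,\cdot]$.

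### B.1 An expansion over trees

Let $\mathcal T$ be a subtree of the graph with root $i$ and at least one edge. Call a vertex *internal* if it has a child. Let $m$ be the number of internal vertices, $k_j$ the number of children of $j$, and $S$ the set of childless vertices.

Set $b_j=b$ at internal vertices and $b_j=0$ elsewhere. Set all couplings outside $\mathcal T$ to zero. An *order* is a list $j_1,\dots,j_m$ of the internal vertices in which parents precede their children. It determines the integers $n_0=1$ and $n_l=n_{l-1}+k_{j_l}-1$, which lie between $1$ and $N$.

**Lemma 8.** *In the Taylor expansion of $g(P)x_i$ at zero couplings, the coefficient of $\prod_{e\in\mathcal T}J_e$ is*
$$
N^{-m}\prod_{j\text{ internal}}\tanh^{(k_j)}(b)\;\sum_{\text{orders}}g[\zeta_{n_0},\dots,\zeta_{n_m}]\;x_S . \tag{6}
$$

*Proof.* We compute with power series modulo the squares $J_e^2$, which does not affect the required coefficient. Put $y_j=x_j-\tanh b_j$ and $y_A=\prod_{j\in A}y_j$. Replacing $x_i$ by $y_i$ changes $g(P)x_i$ by a constant independent of the couplings.

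Consider the terms $J_Fy_A$, where $F$ is a subtree of $\mathcal T$ containing the root, $J_F$ is the product of its couplings, and $A$ is a set of vertices of $F$ that have no child in $F$. The function $y_i$ is such a term.

We have $(I-E_j)y_A=(x_j-\bar x_j)y_{A\setminus j}$ for $j\in A$, and $(I-E_j)y_A=0$ otherwise. After multiplication by $J_F$, the coupling of $j$ to its parent drops out of $\bar x_j$, because it already occurs in $J_F$. Expanding $\bar x_j$ in the remaining couplings gives
$$
P(J_Fy_A)=\zeta_{|A|}J_Fy_A+\frac1N\sum_{j\in A}\sum_{C}\tanh^{(|C|)}(b)\,J_{F\cup C}\,x_C\,y_{A\setminus j}, \tag{7}
$$
where $C$ runs over the nonempty sets of children of $j$ in $\mathcal T$. Moreover,
$$
x_C=\sum_{C'\subseteq C}y_{C'}\prod_{k\in C\setminus C'}\tanh b_k .
$$
So the span of the terms is invariant under $P$. The action is triangular, since every off-diagonal step enlarges $F$.

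Expand $(\zeta-P)^{-1}y_i$ in the off-diagonal part. The result is a finite sum over chains of steps. A chain with successive sets $A_0,A_1,\dots$ contributes the product of its off-diagonal coefficients times $\prod_l(\zeta-\zeta_{|A_l|})^{-1}$. The integral (5) turns the last product into $g[\zeta_{|A_0|},\zeta_{|A_1|},\dots]$. This is the standard formula for a function of a triangular matrix (Higham, 2008).

It remains to find the chains that end with $F=\mathcal T$. A step at $j$ removes $j$ from $A$ permanently. Hence each internal vertex must be used exactly once, with $C$ equal to the set of all its children. The set $C'$ must contain every internal child, since that child has to be used later. It must also contain every childless child $k$, since $\tanh b_k=0$. Thus $C'=C$ at every step. These chains correspond to the orders, satisfy $|A_l|=n_l$, and end at $y_S=x_S$. ∎

Each derivative of $\tanh$ has isolated zeros. In B.2 and B.3 we fix $b$ such that $\tanh^{(k)}(b)\ne0$ for $1\le k\le N$.

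### B.2 Proof of Theorem 4

The stationary scores are the centered functions $x_i$ and $x_ix_j$, $ij\in\mathcal E$. The statement on matched traces therefore follows from Theorem 2.

Suppose the traces are unmatched, so that $g$ is not constant. By Theorem 2, $g(P(\theta))x_i\in V$ on a set of positive measure. By analyticity, this holds for all $\theta$. Hence all its Taylor coefficients lie in $V$, including (6). At $\theta=0$ we have $g(P)x_i=g(\zeta_1)x_i$ with $g(\zeta_1)>0$, so $x_i\in V$.

*Part 1.* Let $|S|=k$ with $2\le k\le N-1$. Take the star with leaves $S$ and any center $i\notin S$. Then (6) equals
$$
N^{-1}\tanh^{(k)}(b)\,g[\zeta_1,\zeta_k]\,x_S .
$$
So $x_S\in V$ unless $g(\zeta_k)=g(\zeta_1)$. By Rolle's theorem, the latter happens for at most $q$ values of $k\ge2$. The number $q$ is finite because $g$ is holomorphic near $[0,1]$ and not constant.

There are $2^N-2$ nonempty proper subsets $S$, and each exceptional size excludes at most $\binom N{\lfloor N/2\rfloor}$ of them. The corresponding monomials and $\mathbf 1$ are linearly independent, which proves the bound.

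For geometric traces,
$$
g(\zeta)=(1-\lambda_a)\frac{1-\lambda_c\zeta}{1-\lambda_a\zeta},\qquad 
g^{(m)}(\zeta)=\frac{m!\,(1-\lambda_a)(\lambda_a-\lambda_c)\lambda_a^{m-1}}{(1-\lambda_a\zeta)^{m+1}}\quad(m\ge1). \tag{8}
$$
The case $m=1$ shows that $q=0$.

*Part 2.* Root the spanning tree at a vertex that is not a leaf. For a nonempty set $S$ of leaves, let $\mathcal T$ be the union of the paths from the root to $S$. Each divided difference in (6) equals $g^{(m)}(\zeta)/m!$ for some $\zeta\in[0,1]$. By (8) it is nonzero and has the sign of $\lambda_a-\lambda_c$. So the sum in (6) is nonzero and $x_S\in V$. There are $2^\ell-1$ choices of $S$. ∎

### B.3 Proof of Proposition 5

The function $h$ is real analytic in $\theta$, so again all its Taylor coefficients lie in $V$. Take the star with center $1$ and leaves $2,\dots,N$. Modulo squares of couplings, (7) gives $(I-P)f=y_1$ for
$$
f=N\Big(y_1+\sum_{\emptyset\ne C\subseteq\{2,\dots,N\}}\frac{\tanh^{(|C|)}(b)}{|C|}\prod_{j\in C}J_{1j}\;x_C\Big).
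$$
Let $Z=(I-P+\mathbf 1\pi')^{-1}$. Then $h=Zx_1-\eta\mathbf 1$, $Z\mathbf 1=\mathbf 1$ and $Z(I-P)=I-\mathbf 1\pi'$. So, modulo squares, $h-f$ is a multiple of $\mathbf 1$. Hence $V$ contains $x_1$ and all $2^{N-1}-1$ monomials $x_C$. ∎

### B.4 Proof of Theorem 6

Put $k=p+3$ and $\mathcal L=N(I-P)$. The subscript $0$ on inner products and norms refers to the uniform distribution. Constants $C$, and the constants in $O(\cdot)$, depend only on $p,\tau_a,\tau_c$.

*The parameter.* We have $\alpha(P)=(I+\tau_a\mathcal L)^{-1}$ and $c(P)^{-1}=(1-\lambda_c)(I+\tau_c\mathcal L)$. For the direction of $b_1$, therefore,
$$
t_v=(1-\lambda_c)(f-\pi'f),\qquad f=(I+\tau_c\mathcal L)(I+\tau_a\mathcal L)^{-1}x_1 .
$$
Let $S\subseteq\{2,\dots,N\}$ have size $k$. Give unit $1$ the field $b$, couple it to the members of $S$ with strengths $J_1,\dots,J_k$, and set all other parameters to zero. Call the units of $S\cup\{1\}$ *inner*.

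The outer units are independent and uniform under $\pi$, and $\mathcal L=\mathcal L_{\rm in}+\mathcal L_{\rm out}$. The first summand is the corresponding operator of the machine with $k+1$ units. The second multiplies each monomial by its degree in the outer units. In particular, $f$ is a function of the inner units whose form does not depend on $N$.

Apply Lemma 8 and (8) to the machine with $k+1$ units. They show that the analytic function $(b,J)\mapsto\langle f,x_S\rangle_0$ is not identically zero. Fix a point $(b,J)$ of $\ell^1$ norm at most $1$ at which it takes a value $\kappa_0\ne0$. We use this point for all $N$ and $S$. Then $|f|\le C$, the spectral gap of $\mathcal L$ is at least $1/C$, and $\varrho=2^{-N}/\pi$ is a function of the inner units bounded by $C$.

*The set $S$.* Let $\mathcal H$ be the span of the $\binom{N-1}k$ monomials $x_S$. With respect to $\langle\cdot,\cdot\rangle_0$, let $V_{\mathcal H}$ be the projection of $V$ onto $\mathcal H$, and let $\chi_S$ be the projection of $x_S$ onto $V_{\mathcal H}$. The usual dimension count for linear approximation (as in Barron, 1993) gives
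$$
\sum_S\|\chi_S\|_0^2=\dim V_{\mathcal H}\le N^p .
$$
We may therefore fix $S$ with $\|\chi_S\|_0\le CN^{-3/2}$.

*The reward.* For $\chi\in\mathcal H$, define $r[\chi]=(I+\tau_c\mathcal L)(\varrho\chi)$. Its mean under $\pi$ is $\langle\mathbf 1,\chi\rangle_0=0$. We have $\|\mathcal L_{\rm in}\|\le k+1$, and $\varrho\chi$ has degree at most $k$ in the outer units. Hence $\|r[\chi]\|\le C\|\chi\|_0$. We split
$$
r[x_S]=r[x_S-\chi_S]+r[\chi_S].
$$

For the first summand, $c(P)r=\varrho(x_S-\chi_S)/(1-\lambda_c)$. This is orthogonal to $V$ in $L^2(\pi)$, because $x_S-\chi_S$ is orthogonal to $V$ under the uniform distribution. So $w^*=0$, and by (4) the bias is
$$
-\langle f,x_S-\chi_S\rangle_0=-\kappa_0+O(N^{-3/2}).
$$

For the second summand, $\mathcal Lh=Nr$ and the spectral gap give $\|h\|\le CN^{-1/2}$. Since $\|t_v\|\le C$, part 2 of Theorem 2 bounds the bias by $CN^{-1/2}$.

By linearity, the bias for $r[x_S]$ is $-\kappa_0+O(N^{-1/2})$. This reward depends only on the $p+4$ inner units and is bounded by $C$. Dividing it by $C$ completes the proof. ∎

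## Appendix C. Proof of Theorem 7

We treat the Markov noise by a Poisson equation (Benveniste et al., 1990). We then use a joint Lyapunov function, as in the single time scale analyses cited in Section 2.2.

Let $B_r=\max|r|$. The iterate $y_n=(\theta_n,w_n,\tilde\eta_n)$ stays in
$$
\mathcal Y=\mathbb R^K\times[-B_w,B_w]^L\times[-B_r,B_r].
$$
Before projection, the update is $y_n+\gamma_nY_n$ with $Y_n$ bounded. The variable $\xi_n=(x_n,z_{n-1},e_{n-1})$ ranges over a bounded set. Write $\mathrm E_n$ for expectation given the history up to $x_n$.

The quantities $\pi$, $Z=(I-P+\mathbf 1\pi')^{-1}$, $\eta$, $M$ and $w^*$ are smooth functions of $P$ near the compact closure of $\{P(\theta)\}$. So they are bounded, together with their first two derivatives in $\theta$. By Lemma 1 and compactness, $w'Mw\ge\sigma|w|^2$ for some $\sigma>0$ independent of $\theta$.

### C.1 Averaging the noise

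For $y\in\mathcal Y$, put
$$
d=r-\tilde\eta\mathbf 1-(I-P)\Phi w,\qquad D_a=(I-\lambda_aP)^{-1}d,\qquad D_c=(I-\lambda_cP)^{-1}d .
$$
At $y_n=y$ and $\xi_n=(x,z,e)$,
$$
\mathrm E_nY_n=\Big(\lambda_az\,d(x)+(\nabla P\,\Phi w)(x),\ \ \Gamma_w(\lambda_ce+\phi(x))d(x),\ \ \Gamma_\eta(r(x)-\tilde\eta)\Big).
$$
Define
$$
U_1(y,\xi)=\big(\lambda_azD_a(x),\ \ \Gamma_w\lambda_ceD_c(x),\ \ 0\big),
$$
$$
R_y(x)=\Big(\big(\nabla P\,(\Phi w+\lambda_aD_a)\big)(x),\ \ \Gamma_w\phi(x)D_c(x),\ \ \Gamma_\eta(r(x)-\tilde\eta)\Big).
$$
We have $\mathrm E_n[z_nD_a(x_{n+1})]=\lambda_az(PD_a)(x)+(\nabla P\,D_a)(x)$. Together with $D_a=d+\lambda_aPD_a$ and $D_c=d+\lambda_cPD_c$, this gives
$$
\mathrm E_nY_n=R_y(x)+U_1(y,\xi_n)-\mathrm E_nU_1(y,\xi_{n+1}).
$$
Put $\bar Y(y)=\sum_x\pi(x)R_y(x)$ and $U(y,\xi)=U_1(y,\xi)+(ZR_y)(x)$. Since $(I-P)Z=I-\mathbf 1\pi'$,
$$
\mathrm E_nY_n=\bar Y(y_n)+U(y_n,\xi_n)-\mathrm E_nU(y_n,\xi_{n+1}). \tag{9}
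$$
The function $U$ is bounded and Lipschitz in $y\in\mathcal Y$, uniformly in $\xi$.

### C.2 The mean drift

Write $\omega=w-w^*(\theta)$, $\delta=\tilde\eta-\eta(\theta)$ and $\rho=|\nabla\eta|$. Because $\nabla P\,\mathbf 1=0$, the first component of $\bar Y$ does not depend on $\tilde\eta$. Thus
$$
\bar Y=\Big(G(\theta,w),\ \ -\Gamma_w\Big(M\omega+\frac{\delta\,\Phi'\pi}{1-\lambda_c}\Big),\ \ -\Gamma_\eta\delta\Big).
$$
Choose $C_1$, independently of the gains, so that $|G(\theta,w)-\nabla\eta|\le\bar\beta+C_1|\omega|$ and so that $C_1$ bounds $\rho$, $|\nabla w^*|$ and $|\Phi'\pi|/(1-\lambda_c)$. Set
$$
W=-\eta+\frac{A_1}{2\Gamma_w}|\omega|^2+\frac{A_2}{2\Gamma_\eta}\delta^2,\qquad A_1=\frac{2(C_1^2+2)}\sigma,\qquad A_2=\frac{A_1C_1^2}{2\sigma}+2 .
$$
Young's inequality gives
$$
-\nabla\eta'G\le-\tfrac12\rho^2+\bar\beta^2+C_1^2|\omega|^2,\qquad C_1|\omega||\delta|\le\tfrac\sigma2|\omega|^2+\tfrac{C_1^2}{2\sigma}\delta^2 .
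$$
Consequently,
$$
\nabla W'\bar Y\le-\tfrac12\rho^2+\bar\beta^2-2|\omega|^2-2\delta^2+\frac{C_1}{\Gamma_0}\big(A_1|\omega|+A_2|\delta|\big)\big(\rho+\bar\beta+C_1|\omega|\big).
$$
The last term comes from the dependence of $\omega$ and $\delta$ on $\theta$. For large $\Gamma_0$ it is at most $Q+\bar\beta^2$, where $Q=\rho^2/4+|\omega|^2+\delta^2$. Hence
$$
\nabla W'\bar Y\le-Q+2\bar\beta^2. \tag{10}
$$

### C.3 Conclusion

The box contains $w^*(\theta_{n+1})$, so the projection does not increase $W$. The gradient $\nabla W$ is bounded and Lipschitz within any bounded distance of $\mathcal Y$. Therefore
$$
W(y_{n+1})\le W(y_n)+\gamma_n\nabla W(y_n)'Y_n+C\gamma_n^2 .
$$
Let $C_2$ bound $|\nabla W'U|$, and define the bounded process
$$
X_n=W(y_n)+\gamma_n\big(\nabla W(y_n)'U(y_n,\xi_n)+C_2\big).
$$
The function $\nabla W'U$ is Lipschitz in $y$, and $|y_{n+1}-y_n|\le C\gamma_n$. Since also $\gamma_{n+1}\le\gamma_n$,
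$$
X_{n+1}\le W(y_{n+1})+\gamma_n\big(\nabla W(y_n)'U(y_n,\xi_{n+1})+C_2\big)+C\gamma_n^2 .
$$
By (9) and (10),
$$
\mathrm E_nX_{n+1}\le X_n-\gamma_nQ(y_n)+2\gamma_n\bar\beta^2+C\gamma_n^2 . \tag{11}
$$
Taking expectations and summing proves (3).

If $\lambda_a=\lambda_c$ and (2) holds, then $\bar\beta=0$ by Corollary 3. For square summable steps, (11) shows that
$$
X_n+\sum_{j<n}\gamma_jQ(y_j)+C\sum_{j\ge n}\gamma_j^2
$$
is a supermartingale that is bounded below. So, almost surely, $\sum\gamma_nQ(y_n)<\infty$ and $X_n$ converges.

Since $\sum\gamma_n=\infty$, we get $\liminf Q(y_n)=0$. Moreover $|Q(y_{n+1})-Q(y_n)|\le C\gamma_n$. Each descent of $Q(y_n)$ from above $2\varepsilon$ to below $\varepsilon$ therefore contributes at least $\varepsilon^2/C$ to the convergent sum, and there are only finitely many such descents. Thus $Q(y_n)\to0$. This gives $\nabla\eta(\theta_n)\to0$ and $X_n+\eta(\theta_n)\to0$, so $\eta(\theta_n)$ converges. ∎
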